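\documentclass[preprint,3p,authoryear,11pt,fleqn]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{applem}{Lemma}
\renewcommand{\theapplem}{A\arabic{applem}}
\theoremstyle{definition}\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\QQ}{\mathsf{Q}}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calL}{\mathcal{L}}

\begin{document}
\begin{frontmatter}

\title{Wishart asymptotics of the spatial sign covariance matrix\\ and of a two-stage version}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the asymptotic law of the entire spatial sign covariance matrix in high dimensions. Consider $n\to\infty$ observations from a $p$-variate elliptical distribution with known center and shape matrix $V$ of trace $p$, where $p/(\log n)^2\to\infty$. Uniformly in $V$, the total variation distance to the trace-normalized Wishart law is $2\Phi(\sigma/2)-1+o(1)$, where $\sigma^2=1+\kappa^2+2\kappa n/p$ and $\kappa=\tr\{(V-I)^2\}/p$. The two laws are contiguous if and only if $\sigma$ is bounded, and in that case we give the likelihood ratio. There is no moment condition and no upper bound on $p$. We then standardize the margins by scales estimated from a separate pilot sample, which may grow arbitrarily slowly. If $n=O(p)$ and the population correlation matrix $R$ satisfies $\tr R^2=O(p)$, the resulting correlation matrix is equivalent in total variation to the one computed with the true scales. It is also contiguous to Pearson's correlation matrix of a normal sample. Under these conditions, every consistency result and every rate in probability of normal correlation theory holds at all elliptical distributions.
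\end{abstract}

\begin{keyword}
contiguity \sep correlation matrix \sep spatial sign covariance matrix \sep Wishart distribution
\MSC[2020] 62H10 \sep 62H20 \sep 62G35
\end{keyword}

\end{frontmatter}

\section{Introduction}

Write $s(x)=x/|x|$ for the spatial sign of a non-zero vector $x\in\R^p$. Let $X_1,\ldots,X_n$ be a random sample from a continuous elliptical distribution $F$ with center $\mu$ and positive definite shape matrix $V=(v_{jk})$. Thus $s\{V^{-1/2}(X_i-\mu)\}$ is uniform on the sphere, and nothing is assumed about the tails of $F$. We normalize the shape by $\tr V=p$. The empirical and the population \emph{spatial sign covariance matrix} (SSCM) are
\[
 S_n=\frac1n\sum_{i=1}^n s(X_i-\mu)s(X_i-\mu)^T,\qquad S(F)=E\,S_n,
\]
see \citet{Visuri2000}. The law of $S_n$ depends on $F$ only through $V$.

For $p=2$, \citet{DV2016} showed that the margins may be standardized by estimated scales without asymptotic cost, and they derived a counterpart of Fisher's $z$-transform for the resulting correlation estimator. Both results serve a wider aim, which is to make the normal theory of correlation available at every elliptical distribution. In two dimensions, spatial signs achieve this at the price of at least half of the Gaussian efficiency. \citet{DFV2017} observed in simulations that the price fades as $p$ grows.

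In high dimensions, normal theory has been carried over to spatial signs one statistic at a time. \citet{Zou2014} and \citet{PV2016} treat tests of sphericity. \citet{LiZhou2017} obtain the limiting spectrum and a central limit theorem for linear spectral statistics when $p/n$ converges, and \citet{ESD2026} compute the Frobenius risk in that regime. \citet{LuFeng2025} prove rates for two sparse precision matrix estimators. \citet{Feng2026} surveys many further procedures. The idea of comparing a robust scatter matrix with the sample covariance matrix of an underlying normal sample has also been used for $M$-estimators \citep{ZCS2016,DP2018}. All these comparisons concern particular functionals or particular norms.

Here we compare the distributions themselves. Let $G_n$ be the mean of $Y_iY_i^T$ over $n$ independent $N(0,V)$ vectors $Y_i$, and let
\[
 \PP_n=\text{law of } S_n,\qquad \QQ_n=\text{law of } G_n/\tr G_n .
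\]
We write $\|\cdot\|$ for the Frobenius norm and $\TV$ for the total variation distance, with values in $[0,1]$. The deviation from sphericity is measured by $\kappa=\|V-I\|^2/p$. The main result (Theorem \ref{th:1}) states that, if $n\to\infty$ and $p/(\log n)^2\to\infty$,
\begin{equation}\label{eq:main}
 \TV(\PP_n,\QQ_n)=2\Phi(\sigma_n/2)-1+o(1),\qquad \sigma_n^2=1+\kappa^2+\frac{2\kappa n}{p},
\end{equation}
for every sequence of shape matrices. Here $\Phi$ is the standard normal distribution function. If $\sigma_n$ is bounded, the laws are mutually contiguous: a sequence of events has vanishing probability under one of them if and only if it has under the other. Their likelihood ratio is then asymptotically a function of one quadratic statistic. We are not aware of an earlier published description of the joint law of all entries of the high-dimensional SSCM.

Section 2 contains this result and its two-stage version, which removes the dependence of $\kappa$ on the marginal scales. Section 3 draws the consequences for inference on correlation matrices. The proofs are collected in the Appendix.

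\section{Asymptotic results}

The dimension $p$, the shape $V$ and the distribution $F$ may all depend on $n$. Our standing assumption is
\begin{enumerate}[(C1)]
\item $n\to\infty$ and $p/(\log n)^2\to\infty$.
\end{enumerate}
For a non-zero, positive semidefinite matrix $S$, define the standardized error
\[
 \Xi=\Xi(S)=\frac{p\,V^{-1/2}SV^{-1/2}}{\tr(V^{-1}S)}-I
\]
and the statistic
\begin{equation}\label{eq:Delta}
 \Delta_n=\frac{n}{2p}\tr\big[\{(1+\kappa)I-2V\}\Xi^2\big]+\Big(1-\frac np\Big)\tr(V\Xi)+\frac{(1-\kappa)(p+1)}2 .
\end{equation}
Likelihood ratios are understood as densities of the absolutely continuous part.

\begin{theorem}\label{th:1}
Assume (C1).
\begin{enumerate}[(I)]
\item Formula (\ref{eq:main}) holds for every sequence of shape matrices.
\item If $\sigma_n$ is bounded, then $\PP_n$ and $\QQ_n$ are mutually contiguous, and under $\QQ_n$
\[
 \log\frac{d\PP_n}{d\QQ_n}=\Delta_n-\frac{\sigma_n^2}{2}+o_P(1),\qquad \frac{\Delta_n}{\sigma_n}\stackrel{d}{\longrightarrow}N(0,1).
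\]
\item If $\sigma_n$ is unbounded, neither sequence is contiguous to the other.
\end{enumerate}
\end{theorem}

The term $2\kappa n/p$ reflects the fact that $S(F)$ is in general not proportional to $V$. It disappears if the Wishart law is centered at $S(F)$.

\begin{proposition}\label{prop:1}
Assume (C1) and let $\kappa$ be bounded. Let $\QQ_n'$ be defined as $\QQ_n$, but with $Y_i\sim N(0,S(F))$. Then $\PP_n$ and $\QQ_n'$ are mutually contiguous, and
$\TV(\PP_n,\QQ_n')=2\Phi\{(1+\kappa^2)^{1/2}/2\}-1+o(1)$.
\end{proposition}

\begin{remark}\label{rem:1}\mbox{}
\begin{enumerate}[(I)]
\item Boundedness of $\kappa$ allows eigenvalues of $V$ of order $\sqrt p$, and it puts no lower bound on the smallest eigenvalue.
\item Since $\sigma_n\ge1$, the distance is asymptotically at least $2\Phi(1/2)-1\approx0.38$. Hence not all Gaussian limit laws carry over unchanged. Le Cam's third lemma \citep[Chapter 6]{vdV1998} supplies the correction: a statistic that is asymptotically jointly normal with $\Delta_n$ under $\QQ_n$ keeps its variance, and its mean is shifted by its covariance with $\Delta_n$. As a check, take $V=I$. Then $\Delta_n=\{p+1-(n/p)\tr\Xi^2\}/2$, whose mean under $\PP_n$ is exactly $1=\sigma_n^2$.
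\item The theorem is not a consequence of closeness of the individual observations. A spatial sign lies on the sphere, so its law is singular to the normal law. Contiguity arises because the sum of the outer products does not reveal which rotation of the rows of the data matrix has been observed.
\item If $\mu$ is unknown, one may use the differences $X_{2i}-X_{2i-1}$, which are elliptical with center $0$ and shape $V$. All our results then hold with $\lfloor n/2\rfloor$ in place of $n$. We make no claim about centering at the spatial median.
\end{enumerate}
\end{remark}

Unequal marginal scales alone can make $\kappa$ large. Following \citet{DV2016}, we remove this effect in a first stage. Let $\cor(M)$ denote the matrix $M$ rescaled to unit diagonal, and let $R=(\rho_{jk})=\cor(V)$. Given positive scale estimates $\hat\sigma_1,\ldots,\hat\sigma_p$, put $A_n=\diag(\hat\sigma_1^{-1},\ldots,\hat\sigma_p^{-1})$ and
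\[
 \tilde R_n=\cor\Big(\frac1n\sum_{i=1}^n s\{A_n(X_i-\mu)\}\,s\{A_n(X_i-\mu)\}^T\Big).
\]
In contrast to \citet{DFV2017}, we apply no correction to the eigenvalues. Let $R_n^0$ be the same matrix computed with the true scales $v_{jj}^{1/2}$. Let $\hat R_n=\cor(G_n)$, which is distributed as Pearson's correlation matrix of $n+1$ normal observations. The error of the first stage is measured by
\[
 d_n=\frac1p\sum_{j,k=1}^p\rho_{jk}^2(b_j-1)^2,\qquad
 b_j=\frac{v_{jj}/\hat\sigma_j^2}{p^{-1}\sum_k v_{kk}/\hat\sigma_k^2}.
\]

\begin{theorem}\label{th:2}
Assume (C1) and
\begin{enumerate}[(C1)]
\setcounter{enumi}{1}
\item $n=O(p)$ and $\tr R^2=O(p)$,
\item $A_n$ is independent of $X_1,\ldots,X_n$, and $d_n=O_P(1)$.
\end{enumerate}
Then the laws of $\tilde R_n$ and $\hat R_n$ are mutually contiguous. If moreover $d_n=o_P(1)$, the total variation distance between the laws of $\tilde R_n$ and $R_n^0$ tends to zero.
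\end{theorem}

The last assertion is a high-dimensional form of the finding that estimating the scales costs nothing. It covers all functions of the correlation matrix at once. We comment on the two new conditions.

\begin{description}
\item[Condition (C2)] does not involve the marginal scales. Its second part bounds the average row sum of the squared correlations. It holds in particular if the eigenvalues of $R$ are bounded.
\item[Condition (C3)] calls for a pilot sample $X_1',\ldots,X_m'$, which may be very small. Take the geometric mean $\hat\sigma_j=\prod_{i}|X'_{ij}-\mu_j|^{1/m}$. The radial parts of the pilot observations contribute the same factor to every margin. Hence, for every $F$, the $b_j$ are proportional to $\tilde b_j=\prod_i|Z_{ij}|^{-2/m}$, where $Z_{1j},\ldots,Z_{mj}$ are independent standard normal variables for each $j$. If $m=5$, both $E\tilde b_j^2$ and $E\tilde b_j^{-1}$ are finite. Markov's inequality and the inequality between the harmonic and the arithmetic mean then give $d_n=O_P(1)$ under (C2). If $m\to\infty$ at any rate, $\tilde b_j$ converges in $L^2$ to a positive constant, and $d_n=o_P(1)$. The median absolute deviation from $\mu$ may be used as well. If the standardized margins have a fixed positive density and $m/\log p\to\infty$, Hoeffding's inequality gives $\max_j|b_j-1|=o_P(1)$.
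\end{description}

\section{Normal theory at elliptical distributions}

Contiguity turns Gaussian theorems into elliptical ones without any reference to their proofs.

\begin{corollary}\label{cor:1}
Assume (C1)--(C3), and let $L_n$ be arbitrary measurable real functions of a $p\times p$ correlation matrix, possibly depending on $R$. Then $L_n(\tilde R_n)=o_P(1)$ if and only if $L_n(\hat R_n)=o_P(1)$. The same holds with $O_P(1)$ in place of $o_P(1)$.
\end{corollary}

For instance, $L_n$ may be the error of an estimator divided by its rate, the indicator that a graph is selected wrongly, or the indicator that a test fails to reject. Any procedure that takes a correlation matrix as its input is covered, such as thresholding, sparse principal components, the graphical lasso or the PC algorithm. The tuning constants are the same as under normality, and sharp thresholds for consistent recovery keep their constants. Since $R$ may be any sequence satisfying (C2), statements that are uniform over classes of such matrices carry over as well.

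For statistics that concern only a small fraction of the variables, the Gaussian distribution itself carries over.

\begin{corollary}\label{cor:2}
Assume (C1)--(C3) and $d_n=o_P(1)$. Let $J$ be a non-random set of $k$ variables, where $k\,\lambda_{\max}(R)^2=o(p)$. Then the total variation distance between the laws of the $J\times J$ submatrices of $\tilde R_n$ and $\hat R_n$ tends to zero. If $n\ge p$, the same holds for the matrices of partial correlations within $J$, given all variables outside $J$.
\end{corollary}

In particular, let $\tilde r$ be the partial correlation of two variables given the other $p-2$, computed from $\tilde R_n$. Under the conditions of the corollary, Fisher's exact distribution approximates the law of $\tilde r$ in total variation. If the true partial correlation is zero, $(n-p+1)^{1/2}\tilde r/(1-\tilde r^2)^{1/2}$ may be referred to Student's distribution with $n-p+1$ degrees of freedom. This remains true when $n-p$ is bounded, in which case no normal approximation applies.

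\section{Conclusion}

In high dimensions and at moderately shaped elliptical distributions, the law of the SSCM is a Wishart law tilted by one quadratic statistic. Formula (\ref{eq:main}) shows exactly where the comparison with normal data of the same shape breaks down. After marginal standardization, only the correlation matrix enters the conditions. We have assumed that the center is known or removed by differencing, and that the scales come from a pilot sample. Whether Theorem \ref{th:2} persists when center and scales are estimated from the sample itself is left open.

\appendix
\section{Proofs}

We interpolate between the two laws and differentiate along the path. The tools are Gaussian integration by parts, as in Stein's method \citep{Stein1981}, rotations of pairs of observations, as in the model of \citet{Kac1956}, and the orthogonal decomposition of \citet{Hoeffding1948}. A direct integration by parts gives a score of order $\sqrt n$. The rotations do not change the matrix, and we use them to replace this score by a degenerate $U$-statistic of order one.

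\subsection*{The path}

Let $\omega_i=(z_i,\xi_i)$ be independent standard normal vectors in $\R^p\times\R$, and let $q_i=z_i^TVz_i/p$. Write $[W]=pW/\tr W-I$. The map $S\mapsto\Xi(S)$ is one-to-one on matrices of trace one. We may therefore regard $\PP_n$ and $\QQ_n$ as the laws of $[\sum_i z_iz_i^T/q_i]$ and $[\sum_i z_iz_i^T]$. By orthogonal invariance, we may take $V=\diag(\lambda_1,\ldots,\lambda_p)$.

Until further notice, $\tau=1+\kappa=\|V\|^2/p$ is bounded. Let $(t,\eps)=(\nu,\nu)$ for $0\le\nu\le1$ and $(t,\eps)=(1,2-\nu)$ for $1\le\nu\le2$. A dot denotes $d/d\nu$. Put
\[
 \gamma_i=-t\sqrt p\log q_i+\eps\xi_i,\qquad r_i=e^{\gamma_i/\sqrt p},\qquad \Gamma=E(r_1z_1z_1^T),\qquad
 W=\Gamma^{-1/2}\sum_{i=1}^n r_iz_iz_i^T\,\Gamma^{-1/2}.
\]
The matrix $\Gamma$ is diagonal. Let $\PP^{(\nu)}$ be the law of $[W]$. We abbreviate
\[
 a_i=\frac{|z_i|^2-p}{\sqrt p},\quad w_i=\frac{z_i^TVz_i-p}{\sqrt p},\quad a_{il}=\frac{z_i^Tz_l}{\sqrt p},\quad w_{il}=\frac{z_i^TVz_l}{\sqrt p},\quad \eta=\frac1{\sqrt n}+\frac1{\sqrt p}.
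\]
Further, $E_i$ denotes integration over $\omega_i$ alone, $\nabla_i$ is the gradient in $z_i$, and
\[
 D_{il}=r_l\,z_l\cdot\nabla_i-r_i\,z_i\cdot\nabla_l .
\]
We call a function \emph{tame} if it is a polynomial, with bounded degree and coefficients, in a bounded number of the variables
\begin{equation}\label{eq:gen}
 \xi_i,\quad q_i^{-1},\quad \sqrt p\log q_i,\quad \sqrt p\,(r_i-1),\quad z_i^TMz_i-\tr M,\quad z_i^TMz_l\qquad(i\ne l;\ i,l\le3).
\end{equation}
Here $M$ ranges over non-random diagonal matrices with $\|M\|=O(1)$. For example, $a_i$, $w_i$, $a_{il}$, $w_{il}$, $r_i$, $\gamma_i$ and $\dot\gamma_i$ are tame. All $O$-bounds below hold for large $n$, uniformly in $\nu$. We write $f\approx g$ if $f-g$ is $O(p^{-1/2})$ in $L^m$ for every fixed $m$. Bessel's inequality will often be used in the form
\begin{equation}\label{eq:bessel}
 \|E_1\{f\,(z_1z_1^T-I)\}\|^2\le2E_1f^2 .
\end{equation}

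\begin{applem}\label{lem:tame}
Tame functions have bounded moments of every order, and $D_{il}$ and $\partial/\partial\xi_i$ map tame functions to tame functions. Moreover, $\sqrt p\log q_i\approx w_i$, $\sqrt p\,(r_i-1)\approx\gamma_i$, and $\|\Gamma-I\|+\|\dot\Gamma\|=O(p^{-1/2})$.
\end{applem}

\begin{proof}
Fix $c>0$. Since $\max_k\lambda_k/p\to0$, concavity of the logarithm gives
\[
 Ee^{-xq_1}=\prod_k(1+2x\lambda_k/p)^{-1/2}\le(1+2cx)^{-1/(2c)},\qquad x\ge0,
\]
for large $n$. Integrating against $x^{m-1}$, with $c$ small, shows that $Eq_1^{-m}$ is bounded. This step uses only $\kappa=o(p)$. The last two variables in (\ref{eq:gen}) are Gaussian polynomials of degree two with bounded second moment, so all their moments are bounded. The remaining moment bounds and the two approximations follow from
\[
 0\le w_i-\sqrt p\log q_i\le\frac{w_i^2}{\sqrt p\,q_i},\qquad |\sqrt p\,(r_i-1)-\gamma_i|\le\frac{\gamma_i^2(1+r_i)}{\sqrt p}.
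\]
It suffices to check the derivatives of the variables (\ref{eq:gen}). For distinct $i,j,l$,
\begin{align*}
 &D_{il}\,z_i^TMz_i=2r_l\,z_i^TMz_l,\qquad D_{il}\,z_i^TMz_j=r_l\,z_l^TMz_j,\qquad D_{il}\sqrt p\log q_i=2r_lw_{il}/q_i,\\
 &D_{il}\,z_i^TMz_l=r_l(z_l^TMz_l-\tr M)-r_i(z_i^TMz_i-\tr M)+(r_l-r_i)\tr M .
\end{align*}
These are tame because $|\tr M|\le\sqrt p\,\|M\|$. The other derivatives follow from the chain rule. Finally, $E\gamma_1$ and $E\dot\gamma_1$ are $O(p^{-1/2})$. Hence $r_1-1$ and $\dot r_1=r_1\dot\gamma_1/\sqrt p$ have mean $O(1/p)$ and $L^2$ norm $O(p^{-1/2})$. Now apply (\ref{eq:bessel}).
\end{proof}

\subsection*{The derivative along the path}

Let $0<\nu<2$ and $\nu\ne1$. A \emph{test function} is a function $\varphi=f([W])$ with $f$ smooth and $|f|\le1$. All bounds are uniform in $f$. A function $h(\omega_1,\ldots,\omega_d)$ is \emph{degenerate} if $E_ih=0$ for all $i\le d$. Its copies on different $d$-subsets of the sample are then orthogonal. As $\varphi$ is symmetric in the $\omega_i$,
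\begin{equation}\label{eq:hoeff}
 |E(\varphi h)|\le\binom nd^{-1/2}(Eh^2)^{1/2}.
\end{equation}
Let $\partial_i=\eps^{-1}\partial/\partial\xi_i$, the derivative in $\gamma_i$ at fixed $z_i$. Let $\nabla_i^\circ=\nabla_i-(\nabla_i\gamma_i)\partial_i$, the gradient in $z_i$ at fixed $\gamma_i$. Here $\nabla_i\gamma_i=-2tVz_i/(\sqrt p\,q_i)$. By the chain rule, $\nabla_i^\circ\varphi=2r_iKz_i$ and $\partial_i\varphi=r_iz_i^TKz_i/\sqrt p$, where the symmetric random matrix $K$ is the same for all $i$. Together with the scale invariance of $[W]$, this gives
\begin{equation}\label{eq:inv}
 r_l\,z_l\cdot\nabla_i^\circ\varphi=r_i\,z_i\cdot\nabla_l^\circ\varphi,\qquad
 z_i\cdot\nabla_i^\circ\varphi=2\sqrt p\,\partial_i\varphi,\qquad \sum_{i=1}^n\partial_i\varphi=0 .
\end{equation}
For a vector field $u$ and a function $g$, put
\[
 \delta_iu=z_i\cdot u-\nabla_i\cdot u,\qquad \partial_i^*g=\eps^{-1}(\xi_ig-\partial g/\partial\xi_i),\qquad
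 \delta_i^\circ u=\delta_iu-\partial_i^*(u\cdot\nabla_i\gamma_i).
\]
These are the Gaussian adjoints of $\nabla_i$, $\partial_i$ and $\nabla_i^\circ$, and $E_i$ annihilates each of them. For fixed $n$, the functions that occur are smooth where all $z_i\ne0$. They and their derivatives grow at most like fixed powers of $|z_i|$, $1/|z_i|$ and $e^{|\xi_i|}$. Integration by parts and differentiation under the expectation are therefore valid once $p$ is large.

Write $\calL(u)=nE(u\cdot\nabla_1^\circ\varphi)=nE(\varphi\,\delta_1^\circ u)$. Part (II) of the next lemma says that $\calL$ sees only the part of $u$ that is linear in $z_1$.

\begin{applem}\label{lem:linear}\mbox{}
\begin{enumerate}[(I)]
\item If $B=B(\omega_2)$ is a matrix with $EB=0$, then $|\calL(Bz_1)|\le C\eps^{-1}(E\|B\|^2)^{1/2}$.
\item Let $u=u(\omega_1,\omega_2)$ satisfy $E_2u=0$, and let $z_3^T\Gamma^{-1}u$ be tame. Then, with $B=E_1(r_1z_1u^T)$,
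\[
 \calL(u)=\calL(B\Gamma^{-1}z_1)+O(n^{-1/2}/\eps).
\]
\item If $e=e(\omega_1,\omega_2)$ is tame and $E_2e=0$, then $nE(e\,\partial_1\varphi)=O(\eta/\eps)$.
\end{enumerate}
\end{applem}

\begin{proof}
(I) The kernel
\[
 \delta_1^\circ(Bz_1)=z_1^TBz_1-\tr B+\frac{2t\xi_1}{\eps}\,\frac{z_1^TVBz_1}{\sqrt p\,q_1}
\]
is degenerate. Both $|\tr VB|$ and $\|VB\|$ are at most $\sqrt{\tau p}\,\|B\|$, so (\ref{eq:hoeff}) gives the claim.

(II) Let $k=z_3^T\Gamma^{-1}u$ and
\begin{align*}
 h&=\delta_1^\circ(kr_3z_3)-\delta_3^\circ(kr_1z_1)\\
  &=k\sqrt p\,(r_3-r_1)a_{13}-D_{13}k-\partial_1^*(kD_{13}\gamma_1)-\partial_3^*(kD_{13}\gamma_3).
\end{align*}
The first line and (\ref{eq:inv}) give $E(\varphi h)=0$. The second line shows that $\eps h$ is tame. Since $E_3(kr_3z_3)=u$ and $E_1(kr_1z_1)=B\Gamma^{-1}z_3$, we have
\[
 E_2h=0,\qquad E_3h=\delta_1^\circ u,\qquad E_1h=-\delta_3^\circ(B\Gamma^{-1}z_3),\qquad E_1E_3h=0 .
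\]
Thus $h-E_1h-E_3h$ is degenerate in three arguments. By (\ref{eq:hoeff}), $nE\{\varphi(E_3h+E_1h)\}=O(n^{-1/2}/\eps)$, which is the claim.

(III) By (\ref{eq:inv}), $nE(e\,\partial_1\varphi)=\calL(u)$ with $u=ez_1/(2\sqrt p)$, and (II) applies. By (\ref{eq:bessel}) and Lemma \ref{lem:tame},
\[
 B\Gamma^{-1}=\frac{cI+B'}{2\sqrt p},\qquad c=c(\omega_2)=E_1(er_1),\qquad EB'=0,\qquad E\|B'\|^2=O(1).
\]
By (I), $B'$ contributes $O(p^{-1/2}/\eps)$. The scalar part contributes $nE(c\,\partial_1\varphi)$. By symmetry and the last identity in (\ref{eq:inv}),
\[
 (n-1)E(c\,\partial_1\varphi)=-E(c\,\partial_2\varphi)=-E(\varphi\,\partial_2^*c).
\]
Since $\eps\partial_2^*c$ is a conditional expectation of a tame function, this is $O(n^{-1/2}/\eps)$ by (\ref{eq:hoeff}) with $d=1$.
\end{proof}

For a symmetric matrix $N$, define a degenerate kernel and its $U$-statistic by
\[
 H_N(z_1,z_2)=\frac1p\tr\{N(z_1z_1^T-I)(z_2z_2^T-I)\},\qquad U_N=\frac1n\sum_{i<j}H_N(z_i,z_j).
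\]
Then $H_I\approx a_{12}^2-1$ and $H_V\approx a_{12}w_{12}-1$. In particular, $U=(U_I,U_V)^T$ is bounded in $L^2$. Let
\[
 \theta=\begin{pmatrix}\tau t^2+\eps^2/2\\-2t\end{pmatrix},\qquad
 \Psi=\begin{pmatrix}1&1\\1&(1+\tau)/2\end{pmatrix}.
\]

\begin{applem}\label{lem:score}
The difference $(d/d\nu)E\varphi-E(\varphi\,\dot\theta^TU)$ is $O(\eta/\eps)$. For $\nu<1$ it is also $O(1)$.
\end{applem}

\begin{proof}
Let $\Lambda=\Gamma^{-1}\dot\Gamma/2$ and $u_i=\dot\gamma_iz_i/(2\sqrt p)-\Lambda z_i$. Then $\dot\varphi=\sum_iu_i\cdot\nabla_i^\circ\varphi$ and $E(r_iz_iu_i^T)=0$. Put
\[
 k=z_2^T\Gamma^{-1}u_1-z_1^T\Gamma^{-1}u_2=(\dot\gamma_1-\dot\gamma_2)\frac{z_1^T\Gamma^{-1}z_2}{2\sqrt p},\qquad \beta=u_1-kr_2z_2 .
\]
The function $k$ is tame and antisymmetric in the indices $1,2$, while $r_2z_2\cdot\nabla_1^\circ\varphi$ is symmetric by (\ref{eq:inv}). Hence $\calL(kr_2z_2)=0$, and
\begin{equation}\label{eq:deriv}
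 \frac{d}{d\nu}E\varphi=\calL(\beta)=nE(\varphi\,\delta_1\beta)-nE(e\,\partial_1\varphi),\qquad e=\beta\cdot\nabla_1\gamma_1 .
\end{equation}
The first expression for $k$ shows that $E_2\beta=0$. Further,
\[
 e/t=-\dot\gamma_1+\frac{2z_1^T\Lambda Vz_1}{\sqrt p\,q_1}+\frac{2kr_2w_{12}}{q_1}
\]
is tame. By Lemma \ref{lem:linear}(III), the last term of (\ref{eq:deriv}) is $O(t\eta/\eps)$.

After symmetrization, the first term is $(n/2)E(\varphi h)$ with the degenerate kernel
\[
 h=\delta_1u_1+\delta_2u_2+k\sqrt p\,(r_1-r_2)a_{12}+D_{12}k .
\]
The function $k$ differs from $(\dot\gamma_1-\dot\gamma_2)a_{12}/2$ by $p^{-1}$ times a tame function, and
\[
 \delta_iu_i\approx\dot\gamma_ia_i/2+\dot t,\qquad D_{12}a_{12}\approx a_2-a_1+\gamma_2-\gamma_1,\qquad D_{12}(\dot\gamma_1-\dot\gamma_2)\approx-4\dot t\,w_{12}.
\]
Therefore
\begin{equation}\label{eq:h}
 h\approx\tfrac12(\dot\gamma_1a_2+\dot\gamma_2a_1)+\tfrac12(\dot\gamma_1-\dot\gamma_2)(\gamma_1-\gamma_2)(a_{12}^2-1)-2\dot t\,(a_{12}w_{12}-1).
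\end{equation}
So $h$ is bounded in $L^2$. For $\nu<1$ we have $t=\eps$, and (\ref{eq:hoeff}) gives the second assertion.

Call a function of $(\omega_1,\omega_2)$ \emph{negligible} if it lies within $L^2$ distance $O(\eta/\eps)$ of a degenerate kernel $h'$ with $nE(\varphi h')=O(\eta/\eps)$. Let $g_1=g_1(\omega_1)$ and $g_2=g_2(\omega_2)$ be tame. We show that two types of functions are negligible.

First, if $Eg_2=0$, then $a_1g_2$ is negligible. Indeed, $z_1\cdot\nabla_1\varphi=2\sqrt p\,(1-t)\partial_1\varphi$. Hence $nE(\varphi a_1g_2)=2(1-t)\,nE(g_2\partial_1\varphi)$, and Lemma \ref{lem:linear}(III) applies.

Second, if $Eg_1=0$, then $g_1g_2(a_{12}^2-1)$ is negligible. The matrix $M=E(g_2z_2z_2^T)$ is diagonal, because $g_2$ is even in each coordinate of $z_2$, and $\|M\|=O(\sqrt p)$. Hence $u=g_1(g_2z_2z_2^T-M)z_1/p$ satisfies the assumptions of Lemma \ref{lem:linear}(II), with
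\[
 B=M'(g_2z_2z_2^T-M)/p,\qquad M'=E(r_1g_1z_1z_1^T).
\]
As $E(r_1g_1)=O(p^{-1/2})$, (\ref{eq:bessel}) gives $\|M'\|=O(1)$. Thus $E\|B\|^2=O(1/p)$, and parts (I) and (II) yield $nE(\varphi\,\delta_1^\circ u)=O(\eta/\eps)$. The kernel $\delta_1^\circ u$ is degenerate. It differs from $\delta_1u$ by $O(p^{-1/2}/\eps)$ in $L^2$, because $\sqrt p\,u\cdot\nabla_1\gamma_1$ is tame. Finally, $|\nabla_1g_1|$ has bounded moments, as one checks on (\ref{eq:gen}), so
\begin{align*}
 \delta_1u&=g_1g_2\Big(a_{12}^2-\frac{|z_2|^2}{p}\Big)-g_1\frac{z_1^TMz_1-\tr M}{p}-\Big(\frac{g_2a_{12}z_2}{\sqrt p}-\frac{Mz_1}{p}\Big)\cdot\nabla_1g_1\\
 &\approx g_1g_2(a_{12}^2-1).
\end{align*}

We return to (\ref{eq:h}). We have $E\dot\gamma_1=O(p^{-1/2})$ and $E(\gamma_1\dot\gamma_1)=2\tau t\dot t+\eps\dot\eps+O(p^{-1/2})$. Multiplying out the middle term, and interchanging the indices where needed, we find that $h-\dot\theta^T(H_I,H_V)^T$ is negligible. It is also degenerate. By (\ref{eq:hoeff}),
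\[
 \frac n2E(\varphi h)=\frac{n}{n-1}E(\varphi\,\dot\theta^TU)+O(\eta/\eps),
\]
which completes the proof.
\end{proof}

The bound $\eta/\eps$ is not integrable at $\nu=2$. The last piece of the path needs a separate argument.

\begin{applem}\label{lem:end}
For $\nu=2-n^{-5}$, we have $\TV(\PP^{(\nu)},\PP^{(2)})\to0$.
\end{applem}

\begin{proof}
On $[1,2]$, the matrix $\Gamma$ changes only by a scalar factor. Condition on the $\xi_i$, assuming $\max_i|\xi_i|\le n$, which has probability tending to one. It suffices to compare $\sum_ic_iz_iz_i^T/q_i$ with $\sum_iz_iz_i^T/q_i$, where $\sum_ic_i=n$ and $|c_i-1|\le b^3/\sqrt p$ with $b=Cn^{-4/3}$. Move weight from some $c_i>1$ to some $c_l<1$ until one of them equals one. After fewer than $n$ such moves, all weights equal one. Since $nb\to0$, it is enough to show that one move changes the law of the sum of the two terms concerned by $O(b)$.

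Let $c_1'=c_1+x/\sqrt p$ and $c_2'=c_2-x/\sqrt p$, where $0\le x\le b^3$. Let $\psi$ be a smooth function of $c_1'z_1z_1^T/q_1+c_2'z_2z_2^T/q_2$ with $|\psi|\le1$. The operator
\[
 D=\frac{q_1}{2c_1'}\,z_2\cdot\nabla_1-\frac{q_2}{2c_2'}\,z_1\cdot\nabla_2
\]
satisfies $D\psi=-w_{12}\,\partial\psi/\partial x$. Its adjoint is $g\mapsto\vartheta g-Dg$, and
\[
 \vartheta=\frac{\sqrt p\,a_{12}}2\Big(\frac{q_1}{c_1'}-\frac{q_2}{c_2'}\Big)-\frac{w_{12}}{\sqrt p}\Big(\frac1{c_1'}-\frac1{c_2'}\Big),\qquad
 Dw_{12}=\frac{\sqrt p\,q_1q_2}2\Big(\frac1{c_1'}-\frac1{c_2'}\Big)
\]
are bounded in $L^2$. Taking $g=w_{12}/(w_{12}^2+b^2)$, we obtain
\[
 \Big|\frac{d}{dx}E\Big(\psi\,\frac{w_{12}^2}{w_{12}^2+b^2}\Big)\Big|=|E\{\psi(\vartheta g-Dg)\}|=O(b^{-2}).
\]
Given $z_2$, the variable $w_{12}$ is normal with variance $z_2^TV^2z_2/p\ge pq_2^2/|z_2|^2$. Its density is therefore bounded, and $E\{b^2/(w_{12}^2+b^2)\}=O(b)$. Hence $E\psi$ changes by $O(b^3b^{-2}+b)=O(b)$.
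\end{proof}

Next we show that $U$ is asymptotically a function of the matrix. For a symmetric matrix $\Xi$ of trace zero, let $T(\Xi)=(T_I,T_V)^T$ with
\[
 T_N=\frac12\Big\{\frac np\tr(N\Xi^2)-\tr(N\Xi)-p-1\Big\},\qquad N\in\{I,V\}.
\]

\begin{applem}\label{lem:stat}
Fix $\nu\in[0,2]$ and let $y_i=r_i^{1/2}Kz_i$, where $K$ is a non-random diagonal matrix with $\|K-I\|=O(p^{-1/2})$. Suppose that $\Theta=Ey_1y_1^T-I$ satisfies $\|\Theta\|=O(n^{-1/2})$. Then
$T([\sum_iy_iy_i^T])=U+\Psi\theta+o_P(1)$.
\end{applem}

\begin{proof}
By Lemma \ref{lem:tame}, $\var(y_1^TMy_1)\le C\|M\|^2$ for diagonal $M$. Let $\bar W=n^{-1}\sum_iy_iy_i^T$ and $m_N=\tr(N\bar W)/p$. Then $m_N=1+O_P\{(np)^{-1/2}\}$, and consequently
\begin{align*}
 m_I^2(2T_N+1)&=\frac np\tr\{N(\bar W-m_II)^2\}-p\,m_Im_N\\
 &=\frac1{np}\sum_{i,j}\tr\{N(y_iy_i^T-I)(y_jy_j^T-I)\}-p\,m_Im_N+o_P(1).
\end{align*}
Put $Y_i=y_iy_i^T-I-\Theta$. The terms with $i\ne j$ give
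\[
 \frac1{np}\sum_{i\ne j}\tr(NY_iY_j)+\frac{2(n-1)}{np}\sum_i\tr(N\Theta Y_i)+\frac{n-1}p\tr(N\Theta^2).
\]
The last two terms are $O_P(p^{-1/2})$. The kernel $\tr(NY_1Y_2)/p-H_N(z_1,z_2)$ is degenerate and tends to zero in $L^2$, so the first term is $2U_N+o_P(1)$.

The terms with $i=j$ give $p\,m_Im_N+\hat c_N-2m_N+1$, where $\hat c_N$ is the empirical covariance of $|y_i|^2/\sqrt p$ and $y_i^TNy_i/\sqrt p$. We have $|y_i|^2/\sqrt p-\sqrt p\approx a_i+\gamma_i$ and $y_i^TVy_i/\sqrt p-\sqrt p\approx w_i+\gamma_i$, where $\gamma_i\approx-tw_i+\eps\xi_i$. Also, $\var a_i=\cov(a_i,w_i)=2$ and $\var w_i=2\tau$. Hence, up to $o_P(1)$,
\[
 \hat c_I=2+2\tau t^2+\eps^2-4t,\qquad \hat c_V=2+2\tau t^2+\eps^2-2t(1+\tau).
\]
Altogether $T_N=U_N+\hat c_N/2-1+o_P(1)$, which is the claim.
\end{proof}

\subsection*{Proofs of the main results}

\begin{proof}[Proof of Proposition \ref{prop:1}]
Let $\chi$ be smooth with compact support in $\R^2$, let $f$ be smooth with $|f|\le1$, and put
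\[
 \varphi_\nu=f([W])\,\chi(T)\exp(-\theta^TT+\theta^T\Psi\theta/2),\qquad T=T([W]).
\]
For each $\nu$, this is a bounded multiple of a test function. By Lemma \ref{lem:score},
\[
 \Big|\frac d{d\nu}E\varphi_\nu\Big|\le C\,E\{|\chi(T)|\,|U-T+\Psi\theta|\}+C\begin{cases}\min(1,\eta/\nu),&\nu<1,\\ \eta/(2-\nu),&\nu>1.\end{cases}
\]
The first term is bounded, and it tends to zero for each $\nu$ by Lemma \ref{lem:stat} with $K=\Gamma^{-1/2}$. The integral of the second over $[0,2-n^{-5}]$ is $O(\eta\log n)$, which tends to zero by (C1). With Lemma \ref{lem:end}, we obtain $E\varphi_2-E\varphi_0\to0$, uniformly in $f$.

From now on, $\theta=(\tau,-2)^T$ and $\Gamma$ denote the values at $\nu=2$, so that $\theta^T\Psi\theta=1+\kappa^2$. We have shown that, for every $c>0$, the signed measure
\[
 \PP^{(2)}-\exp\{\theta^TT-(1+\kappa^2)/2\}\,\PP^{(0)}
\]
has vanishing total variation on $\{|T|\le c\}$. By Lemma \ref{lem:stat}, $T$ is tight under both laws. Hence they are mutually contiguous, and under $\PP^{(0)}$
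\begin{equation}\label{eq:lr1}
 \log\frac{d\PP^{(2)}}{d\PP^{(0)}}=U_N-\frac{1+\kappa^2}2+o_P(1),\qquad N=\tau I-2V .
\end{equation}
The integral operator with kernel $H_N$ has the eigenvalues $(N_{kk}+N_{ll})/p$, $k\le l$, and no other non-zero ones. They are uniformly $O(p^{-1/2})$. Since $\|N\|^2=p\tau^2$ and $\tr N=p(\tau-2)$, their squares sum to
\begin{equation}\label{eq:varH}
 EH_N^2=\{(p+2)\|N\|^2+(\tr N)^2\}/p^2=2(1+\kappa^2)+o(1).
\end{equation}
By \citet[Theorem 1]{Hall1984}, a degenerate $U$-statistic with kernel $H$ is asymptotically normal if $n^{-1}EH^4$ and the sum of the fourth powers of the eigenvalues are both $o\{(EH^2)^2\}$. Thus $U_N/(1+\kappa^2)^{1/2}$ is asymptotically standard normal. The distance of two laws is the expectation of $(1-\text{likelihood ratio})_+$, and for standard normal $Z$,
\begin{equation}\label{eq:tv}
 E(1-e^{\sigma Z-\sigma^2/2})_+=2\Phi(\sigma/2)-1 .
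\end{equation}
Finally, $S(F)=V^{1/2}\Gamma V^{1/2}/p$. The bijection $[W]\mapsto[\Gamma^{1/2}W\Gamma^{1/2}]$ therefore takes $\PP^{(2)}$ to $\PP_n$ and $\PP^{(0)}$ to $\QQ_n'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:1}]
\emph{Bounded $\sigma_n$.} As in \citet{DTV2016}, the diagonal entries of $\Gamma=E(z_1z_1^T/q_1)$ are $g(\lambda_k)$, where
\[
 g(\lambda)=\int_0^\infty(1+2\lambda x/p)^{-1}Ee^{-xq_1}\,dx .
\]
Since $Eq_1^{-m}\to1$ for every $m$, we have $g(\lambda)\to1$ and $pg'(\lambda)\to-2$, uniformly for $0\le\lambda\le\sqrt{\tau p}$. Let $I+M$ be the multiple of $\Gamma^{-1}$ with trace $p$. The mean value theorem gives
\[
 \|M-2(V-I)/p\|=o(1)\sqrt{\kappa/p}.
\]
In particular, $\|M\|$ is both $O(p^{-1/2})$ and $O(n^{-1/2})$. Apply Lemma \ref{lem:stat} with $\nu=0$ and $K=(I+M)^{-1/2}$. It turns (\ref{eq:lr1}) into
\[
 \log\frac{d\PP_n}{d\QQ_n'}=\theta^TT(\Xi)-\frac{1+\kappa^2}{2}+o_P(1)\qquad\text{under }\QQ_n'.
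\]
The density of the direction of a normal vector in $\R^{np}$ shows that
\[
 \frac{d\QQ_n'}{d\QQ_n}=\det(I+M)^{n/2}\{1+\tr(M\Xi)/p\}^{-np/2}.
\]
Under $\QQ_n$ we have $\tr(B\Xi)=O_P(\|B\|/\sqrt n)$ for non-random $B$. As $\tr M=0$, a Taylor expansion yields
\[
 \log\frac{d\QQ_n'}{d\QQ_n}=-\frac np\tr(V\Xi)-\frac{\kappa n}p+o_P(1).
\]
Here $-(n/p)\tr(V\Xi)=L+o_P(1)$, where $L=-p^{-1}\sum_iz_i^T(V-I)z_i$. This sum has variance $2\kappa n/p$ and is asymptotically normal by Lyapunov's theorem. By Le Cam's first lemma, $\QQ_n'$ and $\QQ_n$ are mutually contiguous, and hence so are $\PP_n$ and $\QQ_n$. Adding the two expansions gives the likelihood ratio, because $\theta^TT(\Xi)-(n/p)\tr(V\Xi)$ is the statistic (\ref{eq:Delta}). Under $\QQ_n$, Lemma \ref{lem:stat} gives
\begin{equation}\label{eq:star}
 \Delta_n=\Delta^*_V+o_P(1),\qquad \Delta_V^*=U_{\tau I-2V}-\frac1p\sum_{i=1}^nz_i^T(V-I)z_i .
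\end{equation}
The two terms belong to the fourth and the second Wiener chaos. For sequences in fixed chaoses with converging covariances, marginal asymptotic normality implies joint asymptotic normality \citep{PT2005}. The terms are uncorrelated, so $\Delta_n/\sigma_n$ is asymptotically standard normal. This proves (II). With (\ref{eq:tv}), it also proves (I) for bounded $\sigma_n$.

\emph{Unbounded $\sigma_n$.} We now drop the bound on $\kappa$. By passing to subsequences, (I) and (III) follow once we show that $\sigma_n\to\infty$ implies $\TV(\PP_n,\QQ_n)\to1$. For the same reason, it suffices to find a separating statistic in each of three cases.

(a) Let $\kappa\ge cp$ for some $c>0$. Then the largest eigenvalue, say $\lambda_1$, is at least $cp$. Let $\zeta_i$ be the first coordinate of $z_i$. Along a subsequence, $(\zeta_1,q_1)$ converges in law to $(\zeta,q)$, where $q=a\zeta^2+Y$, $a>0$, and $Y\ge0$ is independent of $\zeta$. Under $\QQ_n$, the entry $\Xi_{11}$ tends to zero. Under $\PP_n$,
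\[
 1+\Xi_{11}=\frac{n^{-1}\sum_i\zeta_i^2/q_i}{n^{-1}\sum_i|z_i|^2/(pq_i)}\le\frac{E(\zeta^2/q)}{E\min(C,1/q)}+o_P(1)
\]
for every $C>0$, by the law of large numbers for bounded variables. Since $1/q$ is strictly decreasing in $\zeta^2$, we have $E(\zeta^2/q)<E(1/q)\le\infty$. For large $C$ the bound is thus below one.

In the other two cases, $\kappa=o(p)$. Let $u_i=z_i/|z_i|$, $x_i=u_i^T(V-I)u_i$ and $\ell_i=1/(1+x_i)$. Then $\PP_n$ is the law of $[\sum_i\ell_iu_iu_i^T]$. We have $Ex_1=0$ and $Ex_1^2=2\kappa/(p+2)$, and $x_1$ is $O(\sqrt{\kappa/p})$ in every $L^m$. By the first step in the proof of Lemma \ref{lem:tame}, $\ell_1$ has bounded moments. The identity $\ell_1=1-x_1+x_1^2-x_1^3\ell_1$ gives
\[
 E\ell_1-1=\{2+o(1)\}\kappa/p,\qquad \var\ell_1=\{2+o(1)\}\kappa/p,\qquad E(\ell_1-1)^4=O(\kappa^2/p^2).
\]

(b) Let $\kappa=o(p)$ and $\kappa n/p\to\infty$. Under $\PP_n$, the statistic $p/\{p+\tr(V\Xi)\}-1$ equals $\bar\ell-1=\{2+o_P(1)\}\kappa/p$, where $\bar\ell$ is the mean of the $\ell_i$. Under $\QQ_n$, it is $O_P\{(\kappa/(np))^{1/2}\}=o_P(\kappa/p)$.

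(c) Let $\kappa\to\infty$ and $\kappa n/p=O(1)$, so that $n=o(p)$. Under $\QQ_n$, $T_I$ is tight by Lemma \ref{lem:stat} applied with $V=I$. Under $\PP_n$,
\[
 2T_I+2=\frac{(p-1)\hat v}{\bar\ell^{\,2}}+\frac{p}{n\bar\ell^{\,2}}\sum_{i\ne j}\ell_i\ell_j\{(u_i^Tu_j)^2-1/p\},
\]
where $\hat v$ is the empirical variance of the $\ell_i$. The first term is $\{2+o_P(1)\}\kappa$. For the second, let $B=E\{\ell_1(u_1u_1^T-I/p)\}$. Bessel's inequality gives $\|B\|=O(1/p)$. The double sum has mean $n(n-1)\|B\|^2\ge0$ and variance $O(n^2/p^2+n^3\|B\|^2/p^2)=O(n^2/p^2)$. So the second term is bounded below in probability, and $T_I\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:2}]
Let $V'=R^{1/2}\diag(b_1,\ldots,b_p)R^{1/2}$, which has trace $p$. We may assume that $A_n(X_i-\mu)$ is proportional to $\diag(b_1,\ldots,b_p)^{1/2}R^{1/2}z_i$. Then
\[
 \tilde R_n=\cor\Big(R^{1/2}\sum_{i=1}^n\frac{z_iz_i^T}{z_i^TV'z_i}\,R^{1/2}\Big).
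\]
Write $\PP_n^{V'}$ for the law of $[\sum_iz_iz_i^T/(z_i^TV'z_i)]$. The map $\Xi\mapsto\cor\{R^{1/2}(I+\Xi)R^{1/2}\}$ takes $\PP_n^{V'}$ to the law of $\tilde R_n$ given $A_n$. It takes $\PP_n^R$ to the law of $R_n^0$, and $\QQ_n$ to the law of $\hat R_n$. Moreover,
\[
 \|V'-R\|^2=\sum_{j,k}\rho_{jk}^2(b_j-1)(b_k-1)\le p\,d_n .
\]
Hence $\|V'\|^2/p$ is tight. Theorem \ref{th:1}(II) applies to every non-random sequence $V'$ with $\|V'\|^2\le Cp$, since $n=O(p)$. If $\QQ_n(B_n)\to0$ for some events $B_n$, it follows that $\PP_n^{V'}(B_n)\to0$ uniformly over such $V'$, and thus $E\PP_n^{V'}(B_n)\to0$. Conversely, if the latter holds, then $\PP_n^{V'}(B_n)\to0$ along some such non-random sequence, and $\QQ_n(B_n)\to0$. This proves mutual contiguity.

For the second assertion, it suffices in the same way to treat non-random $V'$ with $\|V'-R\|^2=o(p)$. By orthogonal invariance, (\ref{eq:star}) holds for non-diagonal matrices too. The first equality in (\ref{eq:varH}) is valid for every symmetric $N$, and it shows that $E(\Delta^*_{V'}-\Delta^*_R)^2\to0$. The two values of $\sigma_n^2$ also differ by $o(1)$. Hence the densities of $\PP_n^{V'}$ and $\PP_n^R$ with respect to $\QQ_n$ differ by $o_P(1)$. By contiguity, they are uniformly integrable and the singular parts vanish asymptotically. Thus $\TV(\PP_n^{V'},\PP_n^R)\to0$.
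\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:1}]
Apply Theorem \ref{th:2} to the events $\{|L_n|>c\}$ for fixed $c>0$, and to the events $\{|L_n|>c_n\}$ for arbitrary sequences $c_n\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:2}]
By Theorem \ref{th:2}, we may replace $\tilde R_n$ by $R_n^0$. Let $\Pi$ be an orthogonal projector of rank $p-k$, and let $\mathcal F$ be generated by $\Pi z_1,\ldots,\Pi z_n$. Conditioning on $\mathcal F$ replaces $z_iz_i^T-I$ by $\Pi(z_iz_i^T-I)\Pi$. In the space of symmetric matrices, this is an orthogonal projection onto a subspace of codimension at most $kp$. The bilinear form defining $H_{\tau I-2R}$ has operator norm at most $3\lambda_{\max}(R)/p$. The linear term in (\ref{eq:star}) changes by a centered quadratic form whose matrix has rank at most $2k$. Therefore
\[
 E\{\Delta_R^*-E(\Delta_R^*\,|\,\mathcal F)\}^2\le C(1+n/p)\,k\,\lambda_{\max}(R)^2/p\to0 .
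\]
By uniform integrability, $d\PP_n^R/d\QQ_n$ is within $o(1)$ in $L^1$ of its conditional expectation given $\mathcal F$. Any statistic that is independent of $\mathcal F$ under normality thus has asymptotically the same law, in total variation, under $\PP_n^R$ and $\QQ_n$.

For the submatrix, let $I-\Pi$ project onto the span of the columns of $R^{1/2}$ with index in $J$. For the partial correlations, let $\Pi$ project onto the span of the other columns. Then $\mathcal F$ is generated by the variables outside $J$, and in a normal sample the residual covariance matrix of a regression is independent of the regressors.
\end{proof}

\end{document}
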